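# Sampling an Entropic Wasserstein Barycenter Is Cheaper Than Estimating It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic primal-dual methods for the fixed-support entropic Wasserstein barycenter return a random plan, and their accelerated feasibility guarantees concern its mean. We ask how many input samples are needed when only the mean has to be accurate, which is all that a draw from the plan requires. Consider a bounded number of inputs, $n$ support points, costs in $[0,1]$ and regularization $\eta$. Estimating a barycenter to objective accuracy $\epsilon$ takes $\widetilde\Theta(n/\epsilon^2)$ samples in the worst case. For small $\epsilon$, we show that a draw from an exactly feasible $\epsilon$-optimal plan takes $\widetilde\Theta((n/\epsilon)^{3/2}\eta^{-1/2})$ samples in expectation with three or more inputs, and $\widetilde\Theta(n^2/\epsilon)$ with two. The upper bounds assume neither curvature nor lower bounds on the masses. The lower bounds apply once $n$, $1/\eta$ and $1/\epsilon$ exceed a polylogarithm of $n/\epsilon$.

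## 1. Introduction

A Wasserstein barycenter summarizes several probability distributions by one that is close to all of them in transport cost (Agueh and Carlier, 2011; Cuturi and Doucet, 2014). Suppose that its support is a fixed set of $n$ points and that the plans are entropically regularized. The semi-dual is then an average of log-sum-exp terms, one for each atom of each input. A term is determined by a *row*, the vector of costs from that atom to the $n$ support points. When the inputs have many more than $n$ atoms, a basic measure of complexity is the number of rows that an algorithm reads.

Xie, Luo and Huo (2022) use this finite-sum structure in their accelerated method PDASGD-BC. Its output is a random plan, and their accelerated feasibility bound applies to the mean of that plan. They note that this is weaker than a bound on the realized plan and that the difference obstructs rounding. For a user who wants a draw from the plan, however, only the mean matters. This suggests the question studied here: *how many rows are needed if only the mean of the output must be feasible and $\epsilon$-optimal?*

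The best worst-case guarantee we know that is polynomial in $1/\eta$ comes from solving an empirical problem with $\mathcal O(n/\epsilon^2)$ rows per input and sampling its solution. We improve the exponent of $\epsilon$ and show that the new exponents are optimal. For a bounded number $m$ of inputs and small $\epsilon$, the expected number of rows is
$$
\widetilde\Theta\!\left(\frac{n^2}{\epsilon}\right)\quad(m=2),
\qquad\qquad
\widetilde\Theta\!\left(\frac{n^{3/2}}{\eta^{1/2}\epsilon^{3/2}}\right)\quad(m\ge3).
$$
Returning an accurate barycenter still requires $\widetilde\Omega(n/\epsilon^2)$ rows. Table 1 gives the precise ranges.

Our algorithm, LazyDraw, reads samples of doubling size. Each sample certifies part of the mass of the target distribution, and the algorithm stops when its draw falls in the certified part. We bound the uncertified mass by a lattice argument for two inputs and by effective resistances in general. The lower bound for three inputs embeds a fast Hadamard transform in the common-marginal constraint. The transform can concentrate a statistically undetectable perturbation of the inputs on any one of many support points.

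### 1.1. Related Work

For explicitly given inputs, Dvinskikh and Tiapkin (2021) and Xie et al. (2022) give fast algorithms that read every row. Stochastic semi-dual methods work from sampled rows (Genevay et al., 2016; Staib et al., 2017; Mousavi-Hosseini et al., 2025). With $t$ samples and $n$ support points, the empirical objective has error $\mathcal O(\sqrt{n/t})$ (Hundrieser et al., 2024; Portales et al., 2025). Faster rates for entropic transport with general inputs have constants exponential in $1/\eta$ (Rigollet and Stromme, 2025).

The closest samplers are batch plans, whose mean is exactly feasible by exchangeability (Hartline et al., 2011; Fatras et al., 2020). Jeon (2026) determines their error asymptotics in the semidiscrete case, and Dughmi et al. (2017) obtain exact marginals from samples through entropic matching. We use the exchangeability argument but read only a small part of the batch.

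Sampling can be cheaper than learning in other settings (Canonne et al., 2018). In particular, Huber (2016) turns $p$-coins into a $Kp$-coin with $\mathcal O(K/\epsilon)$ flips when $Kp\le1-\epsilon$. Sampling by nested bounds comes from that literature (Nacu and Peres, 2005; Łatuszyński et al., 2011), and rare brute-force corrections appear in Göbel et al. (2024). Our contribution to the upper bounds is the certificates and their analysis.

The lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011). Encoding linear equations in three-way transportation constraints goes back to De Loera and Onn (2006). Lin et al. (2020) showed that the barycenter linear program loses total unimodularity at three inputs. We find that the sampling exponent changes at the same point.

### 1.2. Organization

Section 2 fixes the model. Section 3 presents LazyDraw for a general certificate. Section 4 constructs a certificate for two inputs, and Section 5 does so for any number. Section 6 states the lower bounds, and Section 7 discusses what remains open. The appendices contain the proofs.

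## 2. Preliminaries and Notation

### 2.1. The Barycenter and Its Semi-Dual

The inputs $\mu_1,\dots,\mu_m$ are finitely supported probability laws on rows $c\in[0,1]^n$, with any number of atoms. They have positive weights $w_a$ summing to one. We assume $n\ge2$, $0<\eta\le1$ and $0<\epsilon\le1/2$. For another cost scale, divide $\eta$ and $\epsilon$ by that scale.

A *plan* $P$ assigns a vector $P_a(c)$ in the simplex $\Delta_n$ to each row of each input. Its objective is
$$
f(P)=\sum_a w_a\,\mathbb E_{c\sim\mu_a}\big[\langle c,P_a(c)\rangle+\eta\langle P_a(c),\ln P_a(c)\rangle\big],
$$
which agrees with that of Xie et al. (2022) up to a constant. The plan is *feasible*, with marginal $\nu$, if $\mathbb E_{\mu_a}P_a=\nu$ for every $a$. Let $F(\nu)$ be the least objective of such a plan. We write $P^\star$, $\nu^\star$ and $F^\star$ for the unique optimal plan, its marginal and its value.

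For $v\in\mathbb R^n$, put
$$
p_j(v;c)=\frac{e^{(v_j-c_j)/\eta}}{\sum_l e^{(v_l-c_l)/\eta}},\qquad
G_a(v)=\mathbb E_{\mu_a}\,\eta\ln\sum_l e^{(v_l-c_l)/\eta},\qquad
q_a(v)=\mathbb E_{\mu_a}\,p(v;c).
$$
The semi-dual is $\Phi(g)=\sum_aw_aG_a(g_a)$ on $H=\{g:\sum_aw_ag_a=0\}$. It is coercive modulo constant shifts of the blocks $g_a$. Standard duality gives, for a minimizer $g^\star$,
$$
F(\nu)=\sum_aw_a\sup_v\{\langle\nu,v\rangle-G_a(v)\},\qquad P_a^\star=p(g_a^\star;\cdot),\qquad F^\star=-\Phi(g^\star).\tag{1}
$$
Expanding the logarithm of $p$ shows that, for feasible $P$ and for $g\in H$,
$$
f(P)-F^\star=\eta\sum_aw_a\mathbb E_{\mu_a}\mathrm{KL}(P_a\|P_a^\star),\qquad
\Phi(g)-\Phi(g^\star)=\eta\sum_aw_a\mathbb E_{\mu_a}\mathrm{KL}\big(P_a^\star\|p(g_a;\cdot)\big).\tag{2}
$$

### 2.2. Accuracy Convention

An algorithm knows $m,n,w,\eta,\epsilon$ and may request independent rows from any input. Its *cost* is the expected number of requests on the worst instance.

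**Definition 2.1.** Each of the following requirements must hold on every instance.

- An *estimator* returns $\widehat\nu\in\Delta_n$ with $\mathbb EF(\widehat\nu)\le F^\star+\epsilon$.
- A *barycenter sampler* returns an index whose law $\nu$ satisfies $F(\nu)\le F^\star+\epsilon$.
- A *plan sampler* receives an input number $a$ and a row $c$ of $\mu_a$, and returns an index with law $P_a(c)$. The resulting plan $P$ must be exactly feasible and satisfy $f(P)\le F^\star+\epsilon$. The cost is averaged over $a\sim w$ and $c\sim\mu_a$.

These laws include the randomness of the requested rows. A barycenter sampler is thus equivalent to a random $\widehat\nu\in\Delta_n$ with $F(\mathbb E\widehat\nu)\le F^\star+\epsilon$. A plan sampler yields a barycenter sampler with one more request.

### 2.3. Notation and a Deviation Bound

The symbols $\widetilde{\mathcal O}$, $\widetilde\Omega$ and $\widetilde\Theta$ hide polylogarithmic factors in the dimensions and the inverse accuracies. They hide no dependence on $\eta$. We write $x_\pm=\max(\pm x,0)$. A hat marks a quantity computed from $t$ independent rows of each input.

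**Lemma 2.2.** *There is an absolute constant $C$ with the following property. Let $0<\alpha<1$ and $\delta_t=C\sqrt{n\ln(2mn/\alpha)/t}$. On an event $\mathcal E_t$ of probability at least $1-\alpha$, for all $a$, $j$ and $v$,*
$$
|\widehat G_a(v)-G_a(v)|\le\delta_t,\qquad|\widehat q_{aj}(v)-q_{aj}(v)|\le\delta_t,
$$
*and, if $\delta_t\le1$,*
$$
|\widehat q_{aj}(g_a^\star)-\nu_j^\star|\le\delta_t(\nu_j^\star+1/n).
$$
*Moreover, $\mathbb E\sup_v|\widehat G_a(v)-G_a(v)|\le C\sqrt{n/t}$.*

## 3. The LazyDraw Algorithm

### 3.1. Certificates

We first consider a *batch instance*, in which each input is uniform on a list of $h\ge2$ rows. The target $p^\star$ is either its barycenter $\nu^\star$ or a row $P_a^\star(c)$ of its optimal plan. Reading all $mh$ rows determines the target.

**Assumption 3.1.** From $t$ random rows of each input, one can compute a vector $\ell^t\ge0$ such that, on $\mathcal E_t$,
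$$
\ell^t\le p^\star,\qquad 1-\|\ell^t\|_1\le u_1\sqrt{\delta_t}+u_2\delta_t .
$$
For a plan target, the second inequality is required only on average over $a\sim w$ and $c\sim\mu_a$. The numbers $u_1,u_2$ do not depend on the rows.

### 3.2. The Algorithm

Fix $0<\theta\le1/h$, and set $S=\lceil\log_2h\rceil$ and $\alpha=\theta/(2nS)$.

**Algorithm 1 (LazyDraw).**

1. With probability $\theta$, go to Step 5.
2. Draw $U$ uniformly from $(0,1)$ and set $\lambda^0=0$.
3. For $s=1,\dots,S$:
   - Draw $2^s$ rows of each input with replacement and compute $\ell^{2^s}$.
   - Let $\lambda^s$ be the coordinatewise maximum of $\lambda^{s-1}$ and $\ell^{2^s}$. If its sum exceeds one, set $\lambda^s=\lambda^{s-1}$ instead.
   - If $U<\|\lambda^s\|_1$, return $j$ with probability proportional to $\lambda_j^s-\lambda_j^{s-1}$.
4. Read all rows. Return $j$ with probability proportional to $(p_j^\star-\lambda_j^S)_+$.
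5. Read all rows, and let $p'$ be the output law of Steps 2–4 on this batch. Return $j$ with probability $1/n-(1-\theta)(p_j'-p_j^\star)/\theta$.

Step 5 cancels the bias caused by the rare failures of the certificates.

### 3.3. Analysis

**Theorem 3.2.** *Under Assumption 3.1, LazyDraw is well defined and its output law is exactly $(1-\theta)p^\star+\theta\mathbf 1/n$. The expected number of rows it reads is*
$$
\widetilde{\mathcal O}\big(m\,(1+u_1n^{1/4}h^{3/4}+u_2n^{1/2}h^{1/2})\big),
$$
*with polylogarithmic dependence on $1/\theta$.*

For a general instance, we run LazyDraw on a batch of $h$ independent rows of each input, requesting a row only when it is first read. A plan sampler that receives $(a,c)$ uses $c$ as the first row of list $a$.

**Corollary 3.3.** *Let $h=\lceil C'n/\epsilon^2\rceil$ for a large absolute constant $C'$, and let $\theta=1/h$. This procedure is a barycenter sampler or a plan sampler, according to its target. Its cost is*
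$$
\widetilde{\mathcal O}\big(m\,(1+u_1n\epsilon^{-3/2}+u_2n\epsilon^{-1})\big),
$$
*and it never requests more than $mh$ rows.*

**Remark 3.4.** Step 5 does not require computing $p'$. Simulate all rounds of Step 3 on the known batch, and let $Y$ be the conditional output law of Steps 2–4 minus $p^\star$. For $K=n(1-\theta)/\theta$, the proof of Theorem 3.2 gives $K\,\mathbb E(Y_j)_\pm\le1/2$. The factory of Huber (2016) produces coins with these two biases from $\mathcal O(K)$ simulations. Propose uniform indices $j$, and accept with probability
$$
\tfrac12\big(1-K\,\mathbb E(Y_j)_+\big)+\tfrac12K\,\mathbb E(Y_j)_- .
$$
This implements Step 5. As that step has probability $\theta$, it adds $\mathcal O(n)$ simulations in expectation.

## 4. Two-Input Specialization

Let $m=2$. By symmetry, suppose that the given row $c$ belongs to input 1. Parametrize $H$ by $g=(v/w_1,-v/w_2)$, and put $Q_1(v)=q_1(v/w_1)$ and $Q_2(v)=q_2(-v/w_2)$. With $\delta=\delta_t$, define
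$$
V=\big\{v:\widehat Q_{1l}(v)\le(1+4\delta)\widehat Q_{2l}(v)+4\delta/n\ \text{ for all }l\big\},\qquad
\ell_j^t=\inf_{v\in V}p_j(v/w_1;c).\tag{3}
$$
If $\delta>1/2$ or $V$ is empty, set $\ell^t=0$.

The set $V$ is closed under coordinatewise maxima. Consequently, for each $j$, a single potential is nearly the worst for all rows at once.

**Proposition 4.1.** *The certificate (3) satisfies Assumption 3.1 with $u_1=0$ and $u_2=10n$.*

Corollary 3.3 now gives the first upper bound.

**Theorem 4.2.** *For two inputs there is a plan sampler of cost $\widetilde{\mathcal O}(\min\{n^2/\epsilon,\ n/\epsilon^2\})$, uniformly in $\eta$.*

## 5. The Entropic Wasserstein Barycenter

### 5.1. Certificates for Any Number of Inputs

With three or more inputs the lattice structure is lost, and we use the entropy instead. For the target $\nu^\star$, let $\widehat\nu$ be the empirical barycenter and set
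$$
\ell_j^t=\Big(\sqrt{\widehat\nu_j}-\sqrt{2\delta_t/\eta}\Big)_+^2.\tag{4}
$$

**Proposition 5.1.** *The certificate (4) satisfies Assumption 3.1 with $u_1=3\sqrt{n/\eta}$ and $u_2=0$.*

For the target $P_a^\star(c)$, let $V=\{g\in H:\widehat\Phi(g)\le\min_H\widehat\Phi+2\delta_t\}$ and set
$$
d_{jl}=\max_{g\in V}(g_{al}-g_{aj}),\qquad
\ell_j^t=\Big(\sum_le^{(d_{jl}-c_l+c_j)/\eta}\Big)^{-1}.\tag{5}
$$
Each $d_{jl}$ is the value of a convex program. Different pairs have different maximizers, so (2) cannot be applied to (5) directly. We control the small deviations jointly through Foster's identity for effective resistances.

**Proposition 5.2.** *The certificate (5) satisfies Assumption 3.1 with $u_1=12\sqrt{mn/\eta}$ and $u_2=80mn^2/\eta$.*

### 5.2. Complexity

Substituting these values into Corollary 3.3 proves the main upper bound.

**Theorem 5.3.** *There are a barycenter sampler and a plan sampler with respective costs*
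$$
\widetilde{\mathcal O}\!\left(\frac{m\,n^{3/2}}{\eta^{1/2}\epsilon^{3/2}}\right)
\qquad\text{and}\qquad
\widetilde{\mathcal O}\!\left(\frac{(mn)^{3/2}}{\eta^{1/2}\epsilon^{3/2}}+\frac{m^2n^3}{\eta\epsilon}\right).
$$
*Neither ever requests more than $\mathcal O(mn/\epsilon^2)$ rows.*

Theorem 3.2 also applies directly to finite sums. If each input is uniform on $h$ atoms, a draw within total variation $h^{-10}$ of the exact barycenter reads $\widetilde{\mathcal O}(m(nh)^{3/4}\eta^{-1/2})$ rows in expectation. For two inputs, $\widetilde{\mathcal O}(n^{3/2}h^{1/2})$ rows suffice.

## 6. How Much Sampling Can Improve the Complexity

The next theorem bounds the cost of barycenter samplers from below, and hence also that of plan samplers.

**Theorem 6.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $L=\lceil\log_2(n/\epsilon)\rceil$, let the weights be equal, and suppose that*
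$$
\max\{\eta,\epsilon\}\le c_0/L^2,\qquad n\ge L/c_0.\tag{6}
$$
*Put $N=c_1n/(L^4\epsilon^2)$.*

1. *For $m\ge2$, every estimator has cost at least $N$.*
2. *For $m=2$, every barycenter sampler has cost at least $N\min\{1,\ n\epsilon,\ \sqrt{\epsilon/\eta}\}$.*
3. *For $m\ge3$, every barycenter sampler has cost at least $N\min\{1,\ \sqrt{n\epsilon/\eta}\}$.*

**Table 1.** Optimal cost for bounded $m$ and equal weights, under (6). The first upper bound is attained by the empirical barycenter, by (1) and Lemma 2.2.

| Task | Inputs | Cost, up to logarithms | Further condition |
|---|---|---|---|
| Estimator | $m\ge2$ | $n/\epsilon^2$ | none |
| Barycenter sampler | $m\ge3$ | $\min\{n/\epsilon^2,\ (n/\epsilon)^{3/2}\eta^{-1/2}\}$ | none |
| Plan sampler | $m\ge3$ | $(n/\epsilon)^{3/2}\eta^{-1/2}$ | $\epsilon\le\eta/n^3$ |
| Either sampler | $m=2$ | $n^2/\epsilon$ | $\epsilon\le1/n^2$ |

Condition (6) allows $n$ and $1/\eta$ to be polylogarithmic in $1/\epsilon$. The exponents $2$, $3/2$ and $1$ are therefore optimal among all bounds that are polynomial in $n$ and in the ratio of cost scale to regularization. This includes bounds at fixed regularization that depend polynomially on the cost scale, the convention of Xie et al. (2022).

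## 7. Discussion

Accuracy of the mean output and accuracy of the realized output have different sample complexities, even when the mean plan must be exactly feasible. The size of the gap depends on whether there are two inputs or more.

The saving is per draw, so a user who needs very many draws should estimate the plan once. It also requires inputs with many more atoms than support points, and it does not improve the running time for square cost matrices. We have not determined the optimal dependence on $m$, or the optimal cost in all ranges excluded by the last two rows of Table 1.

## Appendix A. Proofs for the General Results

### A.1. Proof of Lemma 2.2

For a class of sets of VC dimension at most $n$, the largest difference between empirical and true probabilities has mean $\mathcal O(\sqrt{n/t})$. It is $\mathcal O(\sqrt{(n+\ln(1/\alpha'))/t})$ with probability $1-\alpha'$ (Devroye and Lugosi, 2001, Chapters 2–4). We apply this to orthants in the coordinates $(c_l)_l$ and, for each $j$, to orthants in the coordinates $(c_l-c_j)_{l\ne j}$.

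Let $u=v+\eta\Gamma$, where $\Gamma$ has independent centered standard Gumbel entries. Then
$$
p_j(v;c)=\Pr[c_l-c_j>u_l-u_j\text{ for all }l\ne j],\qquad
\eta\ln\sum_le^{(v_l-c_l)/\eta}=\mathbb E\max_l(u_l-c_l).
$$
For $\bar u=\max_lu_l$ and $c\in[0,1]^n$,
$$
\max_l(u_l-c_l)=\bar u-\int_0^1\mathbf 1[c_l>u_l-\bar u+x\text{ for all }l]\,dx.
$$
Up to signs and terms independent of $c$, both functions are therefore averages of orthant indicators. A union bound proves the uniform estimates, and the bound in mean follows likewise.

Finally, $\widehat q_{aj}(g_a^\star)$ averages $t$ independent $[0,1]$-valued variables of mean $\nu_j^\star$. Let $\Lambda=\ln(4mn/\alpha)$. By Bernstein's inequality, with probability $1-\alpha/2$ all these averages have error at most $\sqrt{2\nu_j^\star\Lambda/t}+\Lambda/t$. When $n\Lambda\le t$, this is at most $2\sqrt{n\Lambda/t}\,(\nu_j^\star+1/n)$. ∎

### A.2. Proof of Theorem 3.2

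Imagine that the draws of all rounds are made in advance, and let $\mathcal E=\bigcap_s\mathcal E_{2^s}$. Its complement has probability at most $S\alpha=\theta/(2n)$.

*Step 1. The output law.* Step 4 is reached only if $\|\lambda^S\|_1<1$, so its weights are not all zero. On $\mathcal E$ we have $\lambda^s\le p^\star$ for all $s$, and no maximum is discarded. Given the draws, Step 3 then returns $j$ with probability $\lambda_j^S$, and Step 4 returns it with probability $p_j^\star-\lambda_j^S$.

The conditional output law thus equals $p^\star$ on $\mathcal E$, which gives $|p_j'-p_j^\star|\le\theta/(2n)$. The numbers in Step 5 are therefore nonnegative, and they sum to one. Combining the two branches gives the stated law.

*Step 2. The number of rows.* The algorithm continues past round $s$ with probability at most $u_1\sqrt{\delta_{2^s}}+u_2\delta_{2^s}+S\alpha$. Its next round, or Step 4, reads at most $m2^{s+1}$ rows. The expected total is at most
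$$
2m+\theta mh+\sum_{s=1}^Sm2^{s+1}\big(u_1\sqrt{\delta_{2^s}}+u_2\delta_{2^s}+S\alpha\big).
$$
Since $\theta h\le1$ and $2^S\le2h$, summing the geometric series proves the bound. ∎

### A.3. Proof of Corollary 3.3

When $c\sim\mu_a$, the batch $\mathcal B$ consists of independent rows, and its law does not depend on $a$. Let $\widetilde P^{\mathcal B}$ be its optimal plan mixed with the uniform vector with weight $\theta$. This plan is feasible for $\mathcal B$, with some marginal $\widetilde\nu^{\mathcal B}$, and it does not depend on the order of the lists.

By Theorem 3.2, the plan sampler has law $P_a(c)=\mathbb E[\widetilde P_a^{\mathcal B}(c)\mid c]$. Exchangeability lets us replace the first row of list $a$ by an average over that list. Hence
$$
\mathbb E_{\mu_a}P_a=\mathbb E\,\widetilde\nu^{\mathcal B}\qquad\text{for every }a,
$$
so $P$ is exactly feasible.

Mixing raises the objective by at most $\theta$, because the objective is convex, costs lie in $[0,1]$, and the uniform vector has maximal entropy. Jensen's inequality, exchangeability, (1) and Lemma 2.2 now give
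$$
f(P)\le\mathbb E\,F^\star(\mathcal B)+\theta\le F^\star+C\sqrt{n/h}+\theta\le F^\star+\epsilon.
$$
The barycenter sampler has law $\mathbb E\,\widetilde\nu^{\mathcal B}$. This is the marginal of $P$, so it is also $\epsilon$-optimal. The cost bounds follow from Theorem 3.2, with exchangeability supplying the average over rows. ∎

## Appendix B. Proofs for the Certificates

Throughout this appendix we work on $\mathcal E_t$ and write $\delta=\delta_t$.

### B.1. Proof of Proposition 4.1

We may assume $\delta\le1/2$. Let $v^\star$ correspond to $g^\star$.

*Step 1. Validity.* Lemma 2.2 gives $\widehat Q_{1l}(v^\star)\le(1+\delta)\nu_l^\star+\delta/n$ and $(1-\delta)\nu_l^\star\le\widehat Q_{2l}(v^\star)+\delta/n$. Since $(1+\delta)/(1-\delta)\le1+4\delta\le3$, we obtain $v^\star\in V$. Hence $\ell^t\le P_1^\star(c)$.

*Step 2. Closure under maxima.* Increasing coordinates other than $l$ decreases $\widehat Q_{1l}$ and increases $\widehat Q_{2l}$. The coordinatewise maximum of $v,v'\in V$ agrees with one of them at $l$, so it satisfies constraint $l$. Thus $V$ is closed under maxima. It is also closed under constant shifts.

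*Step 3. The uncertified mass.* Fix $j$ and $\zeta>0$. For each of the finitely many rows $c$, choose a point of $V$ attaining $\ell_j^t$ within $\zeta$, and shift it so that its $j$th coordinate is $v_j^\star$. Let $v\in V$ be the maximum of these points and $v^\star$. Monotonicity gives $Q_{1j}(v)\le\mathbb E_{\mu_1}\ell_j^t+\zeta$ and $Q_{2j}(v)\ge\nu_j^\star$. Therefore
$$
\nu_j^\star-\mathbb E_{\mu_1}\ell_j^t-\zeta
\le\widehat Q_{2j}(v)-\widehat Q_{1j}(v)+2\delta
=\sum_{l\ne j}\big(\widehat Q_{1l}(v)-\widehat Q_{2l}(v)\big)+2\delta\le10\delta.
$$
Let $\zeta\to0$ and sum over $j$. ∎

### B.2. Proof of Proposition 5.1

By (1), $|\widehat F-F|\le\delta$, so $F(\widehat\nu)-F^\star\le2\delta$. Put $\kappa=2\delta/\eta$. Identity (2) and the joint convexity of relative entropy give
$$
\sum_j\Big(\sqrt{\widehat\nu_j}-\sqrt{\nu_j^\star}\Big)^2\le\mathrm{KL}(\widehat\nu\|\nu^\star)\le\kappa.
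$$
Hence $\ell^t\le\nu^\star$. Also $1-\|\ell^t\|_1\le2\sqrt\kappa\sum_j\sqrt{\widehat\nu_j}\le2\sqrt{n\kappa}$. ∎

### B.3. Proof of Proposition 5.2

*Step 1. Reduction to pairs.* Since $|\widehat\Phi-\Phi|\le\delta$, the set $V$ contains $g^\star$, and every $g\in V$ satisfies $\Phi(g)-\Phi(g^\star)\le4\delta$.

Fix $a$, write $p=P_a^\star(c)$, and let $\mathbb E$ average over $c\sim\mu_a$. For $g\in V$, put
$$
y=(g_a-g_a^\star)/\eta,\qquad\bar y_j=y_j-\ln\sum_lp_le^{y_l},\qquad\psi(x)=e^x-1-x.
$$
By (2),
$$
D:=\mathrm{KL}\big(p\|p(g_a;c)\big)=\sum_jp_j\psi(\bar y_j)\qquad\text{satisfies}\qquad\mathbb ED\le\kappa:=\frac{4\delta}{\eta w_a}.
$$
Let $\Delta_{jl}=\max_{g\in V}(y_l-y_j)\ge0$ and $x_{jl}=p_l(e^{\Delta_{jl}}-1)$. Then $\ell_j^t=p_j/(1+\sum_{l\ne j}x_{jl})\le p_j$, and
$$
1-\|\ell^t\|_1\le\sum_{j\ne l}T_{jl},\qquad T_{jl}=\frac{p_jx_{jl}}{1+x_{jl}}.
$$
In Steps 2 and 3, $g$ is a maximizer for the pair under consideration.

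*Step 2. Pairs with $\Delta_{jl}>1$.* If $\bar y_j\le-1/2$, then $T_{jl}\le p_j\le D/\psi(-1/2)\le10D$. Otherwise $\bar y_l>\Delta_{jl}-1/2>1/2$. Since $e^x\le12\psi(x)$ for $x\ge1/2$, we then have $T_{jl}\le x_{jl}\le e^{1/2}p_le^{\bar y_l}\le20D$. It follows that $\mathbb ET_{jl}\le20\kappa$.

*Step 3. Pairs with $\Delta_{jl}\le1$.* Give the complete graph on $[n]$ the conductances $\omega_{ik}=\mathbb Ep_ip_k$, and let $R_{ik}$ be its effective resistances. Let $y'$ be $y$ with all entries clipped to $[y_j,y_l]$. Then
$$
|y_i'-y_k'|\le\min(1,|\bar y_i|)+\min(1,|\bar y_k|).
$$
Together with $\min(1,|x|)^2\le e\,\psi(x)$, this gives
$$
\sum_{i<k}\omega_{ik}(y_i'-y_k')^2\le2\,\mathbb E\sum_ip_i\min(1,|\bar y_i|)^2\le2e\kappa.
$$
The Dirichlet principle yields $\Delta_{jl}^2\le2e\kappa R_{jl}$. Consequently,
$$
\mathbb ET_{jl}\le(e-1)\,\omega_{jl}\Delta_{jl}\le(e-1)\,\omega_{jl}\sqrt{2e\kappa R_{jl}}.
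$$

*Step 4. Summation.* The identity of Foster (1949) states that $\sum_{j<l}\omega_{jl}R_{jl}=n-1$. Also $\sum_{j\ne l}\omega_{jl}\le1$. By Cauchy–Schwarz,
$$
\mathbb E\big[1-\|\ell^t\|_1\big]\le6\sqrt{n\kappa}+20n^2\kappa.
$$
Average over $a\sim w$ and use $\sum_a\sqrt{w_a}\le\sqrt m$. ∎

## Appendix C. Proof of the Lower Bounds

Put $\rho=C_1L\epsilon$. The absolute constant $C_1$ is chosen in Section C.3, and $c_0$ is then taken small enough in terms of it. In particular, (6) gives $\eta L\rho\le\epsilon$, $40\eta L\le1/2$ and $\min\{n,1/\rho\}\ge112L$.

### C.1. The Instances

A *circuit* has $M$ source variables $x_1,\dots,x_M$. Every other variable is defined by an equation $z=z'\pm z''$. Let $k\ge1$ be at least the number of equations containing any one variable.

**Support.** Each variable $z$ has *wire points* $z_0^-,z_1^+,z_1^-,\dots,z_k^+,z_k^-$, where $z_0^-=z_k^-$ unless $z$ is a source. Our circuits will have at most $W\le n/2$ wire points, and we set $\gamma=1/(2W)$.

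Each source also has $r=\lfloor n/(12M)\rfloor$ *cells*. A cell has a hidden bias $\beta\in[-\rho,\rho]$ and two halves, with signed biases $b=\beta$ and $b=-\beta$. Each half has three points $o,s,d$, of which $s$ and $d$ are called *tolled*. At most $n$ points are used in all.

Choose $\sigma$ so that $\gamma\cdot\#\{\text{wire points}\}+2\sigma Mr=1$. Then $1/2\le2\sigma Mr\le1$ and $2\sigma\le24/n$.

**Reference marginal.** Give each source the value $\sigma\sum|\beta|\le\rho/(2M)$, where the sum runs over its cells. The equations determine the other variables. Define
$$
\nu^\circ(z_i^\pm)=\gamma\pm z,\qquad\nu^\circ(s)=\sigma b_+,\qquad\nu^\circ(d)=\sigma b_-,\qquad\nu^\circ(o)=\sigma(1-b_-),
$$
and give unused points mass zero.

**Inputs.** An input is specified by a partition of $[n]$. Each block $B$ is an atom with mass $\nu^\circ(B)$ and row
$$
c_j=\tfrac12\mathbf 1[j\notin B]+\tfrac1{40}\mathbf 1[j\text{ is tolled}].
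$$
The unused points form one block. The other blocks are as follows.

- Input 1 has the blocks $\{z_{i-1}^-,z_i^+\}$ and $\{o,s\}$. For each source $z$, it also has the block formed by $z_k^-$ and all $d$-points of that source.
- Input 2 has the blocks $\{z_i^+,z_i^-\}$ and $\{o,d\}$. For each source $z$, it also has the block formed by $z_0^-$ and all $s$-points of that source.
- Input 3 modifies input 2. Write each equation as a vanishing signed sum of three variables, and select a fresh pair $\{z_i^+,z_i^-\}$ of each. Regroup these six points into two blocks, one with the signs of the equation and one with the opposite signs.

The block $\{o,s\}$ has mass $\sigma(1+b)$. Every other block has mass $0$, $\sigma$, $\gamma$, $2\gamma$ or $3\gamma$, whatever the biases.

The $m$ inputs repeat these three cyclically, or only the first two if there are no equations. After merging copies, each distinct input has weight at least $1/5$.

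**The chain.** This circuit has one source and no equations. Take
$$
W=\tfrac12\min\big\{n,\ 1/\rho,\ \sqrt{\epsilon/\eta}\,/\rho\big\},\qquad k=\lfloor(W-1)/2\rfloor,\qquad A=1.
$$
By (6), $W\ge6$, so $k\ge W/4$. The points $z_1^+,\dots,z_k^+$ are called *probes*.

**The butterfly.** Take $W=\frac12\min\{n,1/\rho\}$ and $k=3$. Let $M$ and $A$ be the largest powers of two satisfying
$$
M\le W/(28L),\qquad A\rho\le\min\big\{\gamma,\sqrt{\gamma\epsilon/\eta}\big\}.
$$
Here $M\ge2$, and $A\ge1$ because $\rho\le\gamma$ and $\eta\rho\le\epsilon$.

A stage pairs $M$ variables according to one bit of their index and maps each pair $(z',z'')$ to new variables $(z'+z'',z'-z'')$. Apply one stage for each bit. This multiplies the source vector by the $\pm1$ Hadamard matrix. Then apply one fixed stage $2\log_2A$ times, which multiplies by $A$. There are at most $4L$ layers, and hence at most $28ML\le W$ wire points. The *probes* are the points $z_1^+$ of the $M$ final variables.

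Each stage doubles the squared Euclidean norm, and the last layer has norm at most $A\rho/2$. For both circuits it follows that every variable satisfies $|z|\le\gamma$, so that $\nu^\circ\in\Delta_n$, and that
$$
\frac\eta\gamma\sum_{j\text{ wire}}(\nu_j^\circ-\gamma)^2\le4\epsilon.\tag{7}
$$
Every probe $j$ has reference mass
$$
\nu_j^\circ=\gamma+A\sum_i\chi_{ji}x_i,\qquad\chi_{ji}\in\{\pm1\}.\tag{8}
$$

### C.2. Near-Optimal Marginals Follow the Circuit

**Lemma C.1.** *For every $\nu\in\Delta_n$ and every probe $j$,*
$$
|\nu_j-\nu_j^\circ|\le480A\,\big(F(\nu)-F^\star+6\epsilon\big).
$$

*Proof.* Let $\xi=\nu-\nu^\circ$. Let $\mathrm{err}$ be the sum of $|\xi(B)|$ over the blocks of the distinct inputs, and let $\mathrm{tol}$ be the sum of $\xi$ over the tolled points. Put $X=\mathrm{err}/20+\mathrm{tol}/40$.

*Step 1. The cells.* In each half, $\xi_s-\xi_d=\xi(\{o,s\})-\xi(\{o,d\})$. The sum of $|\xi_s-\xi_d|$ over all halves is therefore at most $\mathrm{err}$. One of $\nu_s^\circ,\nu_d^\circ$ vanishes, so one of $\xi_s,\xi_d$ is nonnegative. Hence
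$$
\xi_s+\xi_d\ge-|\xi_s-\xi_d|,\qquad|\xi_s|\le\tfrac12(\xi_s+\xi_d)+\tfrac32|\xi_s-\xi_d|.
$$
Summing gives $\mathrm{tol}\ge-\mathrm{err}$, and then
$$
\mathrm{err}\le40X,\qquad\mathrm{tol}\le40X,\qquad\sum_s|\xi_s|\le80X.\tag{9}
$$

*Step 2. The objective.* Let $t^\circ\le\rho$ be the tolled mass of $\nu^\circ$. A plan with marginal $\nu$ sends mass at least $\frac12\sum_B|\xi(B)|$ of an input outside its own blocks. Its linear cost is thus at least $X+t^\circ/40$.

Let $n_B\ge1$ be the number of untolled points in a block $B$ of positive mass, and put $\zeta=40\eta L$. For the row of $B$ and any $p\in\Delta_n$, the Gibbs inequality gives
$$
\zeta\langle c,p\rangle+\eta\langle p,\ln p\rangle\ge-\eta\ln\big(n_B+ne^{-L}\big)\ge-\eta\ln n_B-\epsilon.
$$
With $F_0=-\eta\sum_aw_a\mathbb E_{\mu_a}\ln n_B$, we conclude that
$$
F(\nu)\ge F_0-\epsilon+(1-\zeta)(X+t^\circ/40).
$$

For comparison, distribute each block $B$ in proportion to $\nu^\circ$ on $B$. This plan is feasible and has linear cost $t^\circ/40$. If $B$ contains a tolled point, then $n_B=1$ and $\langle p,\ln p\rangle\le-\ln n_B$. Otherwise $B$ consists of wire points and has mass $n_B\gamma$. Bounding relative entropy by $\chi^2$-divergence then gives
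$$
\nu^\circ(B)\big(\langle p,\ln p\rangle+\ln n_B\big)\le\sum_{j\in B}(\nu_j^\circ-\gamma)^2/\gamma.
$$
By (7), $F^\star\le F_0+t^\circ/40+4\epsilon$. Since $\zeta\le1/2$ and $\zeta t^\circ/40\le\epsilon$,
$$
X\le2\big(F(\nu)-F^\star+6\epsilon\big).\tag{10}
$$

*Step 3. Propagation.* Consecutive wire points of a variable form a block of input 1 or input 2. Put $\xi_z=\xi(z_1^+)$. Then $|\xi(z_i^\pm)\mp\xi_z|$ is at most the total error of these two-point blocks of $z$.

For a source, the block of input 2 containing $z_0^-$ bounds $|\xi(z_0^-)|$ by its own error plus the errors at the $s$-points. By (9), every probe of the chain therefore has error at most $120X$. For the same reason, $\sum_i|\xi_{x_i}|\le120X$ in the butterfly.

The blocks of input 3 show that the numbers $\xi_z$ satisfy the equations of the butterfly up to defects. Each variable occurs in at most three equations, so the absolute defects sum to at most $3\,\mathrm{err}\le120X$. The error at a probe is a linear combination of the source errors and the defects. Its coefficients are entries of the product of all subsequent stages, and these are at most $A$ in absolute value. The error is thus at most $240AX$, and (10) completes the proof. ∎

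### C.3. Indistinguishable Priors

We use the following consequence of Bernstein's theorem on polynomial approximation of $|x|$ (Lepski et al., 1999; Cai and Low, 2011, Lemma 1). There is an absolute $c_2>0$ such that, for every $L\ge1$, two probability laws on $[-1,1]$ have the same first $L$ moments while their first absolute moments differ by at least $c_2/L$.

Rescale these laws to $\pi_-$ and $\pi_+$ on $[-\rho,\rho]$. Choose $C_1$ so large that
$$
\mathbb E_{\pi_+}|\beta|-\mathbb E_{\pi_-}|\beta|\ge56000\,\epsilon.
$$
Under the prior $\Pi_0$, the biases are independent with law $(\pi_-+\pi_+)/2$. For a probe $j$, the prior $\Pi_j$ gives the cells of source $i$ independent biases with law $\pi_-$ if $\chi_{ji}=1$, and with law $\pi_+$ otherwise. By (8) and $\sigma Mr\ge1/4$,
$$
\mathbb E_0\nu_j^\circ-\mathbb E_j\nu_j^\circ\ge7000A\epsilon.\tag{11}
$$

**Lemma C.2.** *Let $T=\lfloor n/(96\rho^2)\rfloor$. The laws of $T$ rows of input 1 under $\Pi_0$ and $\Pi_j$ are within total variation $\epsilon$.*

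*Proof.* A row falls in a given cell with probability $2\sigma$, whatever the bias. Condition on the cells in which the rows fall and on all rows outside the cells. A cell that receives $K$ rows reveals $K$ signs, which are independent with mean $\beta$ given $\beta$.

Expand the two mixed densities of these signs in characters of $\{\pm1\}^K$. The coefficients of degree at most $L$ agree, and those of degree $i>L$ differ by at most $2\rho^i$. By Parseval's identity, the total variation is at most $\big(\sum_{i>L}\binom Ki\rho^{2i}\big)^{1/2}$.

Now $\mathbb E\binom Ki\le(2\sigma T)^i$ and $2\sigma T\rho^2\le1/4$. The expected total variation for one cell is therefore at most $2^{-L}\le\epsilon/n$. The cells are conditionally independent, and there are fewer than $n$ of them. ∎

### C.4. Proof of Theorem 6.1

Let $\tau$ be the number of requests. Only input 1 depends on the biases, so Lemma C.2 applies to everything an algorithm does within $T$ requests. Its cost is at least
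$$
\mathbb E_0\tau\ge\frac n{96\rho^2}\,{\Pr}_0[\tau>T].\tag{12}
$$

*Step 1. Samplers.* Let $J$ be the output. On every instance, Lemma C.1 places $\Pr[J=j]$ within $3360A\epsilon$ of $\nu_j^\circ$ for each probe $j$. By (11), ${\Pr}_0[J=j]\ge{\Pr}_j[J=j]+2A\epsilon$. By Lemma C.2, ${\Pr}_0[J=j,\ \tau\le T]\le{\Pr}_j[J=j]+\epsilon$. Therefore
$$
{\Pr}_0[J=j,\ \tau>T]\ge A\epsilon.
$$
These events are disjoint for different probes.

For $m=2$, the chain gives
$$
{\Pr}_0[\tau>T]\ge k\epsilon=\Omega\big(L^{-1}\min\{n\epsilon,\ 1,\ \sqrt{\epsilon/\eta}\}\big).
$$
For $m\ge3$, the butterfly gives
$$
{\Pr}_0[\tau>T]\ge MA\epsilon\ge\frac W{56L}\cdot\frac{\min\{\gamma,\sqrt{\gamma\epsilon/\eta}\}}{2C_1L}
=\frac{\min\{1,\sqrt{n\epsilon/\eta}\}}{224\,C_1L^2}.
$$
The last equality uses $W\gamma=1/2$, $1/\gamma=\min\{n,1/\rho\}$ and $\eta\rho\le\epsilon$. With (12), this proves parts 2 and 3.

*Step 2. Estimators.* Use the chain and one probe $j$. Let $Z$ be $\widehat\nu_j-\gamma$ clipped to $[0,\rho]$. Lemma C.1 gives $\mathbb E|Z-x_1|\le3360\epsilon$ on every instance, so $\mathbb E_0Z\ge\mathbb E_jZ+2\epsilon$ by (11). Lemma C.2 gives $\mathbb E_0[Z\mathbf 1_{\tau\le T}]\le\mathbb E_jZ+\epsilon$. Hence $\rho\,{\Pr}_0[\tau>T]\ge\epsilon$, and (12) proves part 1. ∎

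## References

Agueh, M., Carlier, G., 2011. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Canonne, C., Gouleakis, T., Rubinfeld, R., 2018. Sampling correctors. *SIAM J. Comput.* 47.

Cuturi, M., Doucet, A., 2014. Fast computation of Wasserstein barycenters. *ICML*.

De Loera, J.A., Onn, S., 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17.

Devroye, L., Lugosi, G., 2001. *Combinatorial Methods in Density Estimation*. Springer.

Dughmi, S., Hartline, J., Kleinberg, R., Niazadeh, R., 2017. Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143.

Dvinskikh, D., Tiapkin, D., 2021. Improved complexity bounds in Wasserstein barycenter problem. *AISTATS*.

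Fatras, K., Zine, Y., Flamary, R., Gribonval, R., Courty, N., 2020. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*.

Foster, R.M., 1949. The average impedance of an electrical network. *Reissner Anniversary Volume*.

Genevay, A., Cuturi, M., Peyré, G., Bach, F., 2016. Stochastic optimization for large-scale optimal transport. *NeurIPS*.

Göbel, A., Liu, J., Manurangsi, P., Pappik, M., 2024. Perfect sampling from rapid mixing. Preprint.

Hartline, J., Kleinberg, R., Malekian, A., 2011. Bayesian incentive compatibility via matchings. *SODA*.

Huber, M., 2016. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25.

Hundrieser, S., Staudt, T., Munk, A., 2024. Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.* 60.

Jeon, J., 2026. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230.

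Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., Roberts, G.O., 2011. Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* 38.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lin, T., Ho, N., Chen, X., Cuturi, M., Jordan, M.I., 2020. Fixed-support Wasserstein barycenters: computational hardness and fast algorithm. *NeurIPS*.

Mousavi-Hosseini, A., Zhang, S.Y., Klein, M., Cuturi, M., 2025. Flow matching with semidiscrete couplings. arXiv:2509.25519.

Nacu, Ş., Peres, Y., 2005. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

Portales, L., Pauwels, E., Cazelles, E., 2025. Sample complexity of optimal transport barycenters with discrete support. Preprint.

Rigollet, P., Stromme, A.J., 2025. On the sample complexity of entropic optimal transport. *Ann. Statist.* 53.

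Staib, M., Claici, S., Solomon, J., Jegelka, S., 2017. Parallel streaming Wasserstein barycenters. *NeurIPS*.

Xie, Y., Luo, Y., Huo, X., 2022. An accelerated stochastic variance-reduced algorithm for entropic Wasserstein barycenters. arXiv:2203.00813.
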